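# ON UNIFORMLY CONVEX SPHERES WHOSE MODULUS OF CONVEXITY CANNOT BE IMPROVED BY UNIFORM EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

In this paper, we shall construct, for every $q>2$, a separable Banach space $X_q$ with modulus of convexity of power type $q$ whose unit sphere embeds uniformly into no Banach space with modulus of convexity of power type $r<q$. More precisely, if this sphere embeds uniformly into a convex set carrying a bounded uniformly convex function with modulus $\mu$, then $\mu(t)=O(t^q)$ as $t\to0$. Consequently, the unit spheres of separable uniformly convex spaces fall into continuum many classes under uniform homeomorphism, and no single uniformly convex space contains all of them uniformly.

The question is suggested by Tagawa [18]. He proved the convergence of minimizing sequences by passing from a uniformly convex function to the Minkowski functional of a level set, and the modulus of this functional governs the speed of convergence. Does a poor modulus belong to the level set itself, or can a nonlinear change of variables remove it?

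In the classical spaces it can be removed. The sphere of $\ell_q$ is uniformly homeomorphic to that of $\ell_2$ by Mazur [11]. This was extended to superreflexive lattices, among other spaces, by Odell and Schlumprecht [14] and Chaatit [5], and to interpolation scales by Daher [7]. In particular, the metric cotype of Mendel and Naor [12], which obstructs uniform embeddings of the whole of $\ell_q$, does not obstruct those of its sphere. Benyamini and Lindenstrauss [4, Chapter 9] asked whether all separable infinite-dimensional superreflexive spaces have uniformly homeomorphic spheres. Cheng and Wang [6] recently answered this negatively, with a superreflexive sphere that does not embed uniformly into a Hilbert space. Our examples exclude every target of smaller power type, and they do so at every exponent $q>2$.

In Section 2, we shall give the definitions and an inequality for maps from a finite group into the domain of a uniformly convex function. In Section 3, we shall construct a representation of the free product of two circles on a space of power type $q$. Section 4 transfers the distances in its orbit to finite groups without loss in the exponent. The main theorem is proved in Section 5, and Section 6 applies it to the rate of convergence of minimizing sequences.

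## § 2. Uniformly convex functions and uniform embeddings.

In this section, we shall fix the notions to be used and prove the inequality which obstructs embeddings. Linear spaces are real unless the contrary is stated.

DEFINITION 2.1. A convex function $f$ on a convex subset $K$ of a normed space is *uniformly convex with modulus* $\mu$ if, for every $t>0$,

$$\Delta f(x,y)\equiv\frac{f(x)+f(y)}2-f\Big(\frac{x+y}2\Big)\ge\mu(t)>0\qquad\text{whenever } x,y\in K,\ \|x-y\|\ge t .$$

This is the notion of Levitin and Poljak [9]. We return to the setting of [18] in Section 6.

DEFINITION 2.2. Let $q\ge2$. A seminorm is *$q$-uniformly convex with constant* $\kappa>0$ if

$$\|u\|^q+\kappa\|v\|^q\le\frac{\|u+v\|^q+\|u-v\|^q}2\qquad\text{for all } u,v. \tag{2.1}$$

The function $\|x\|^q$ is then uniformly convex with modulus $\kappa(t/2)^q$. Inequality (2.1) passes to $\ell_q$-sums and to vector-valued $L_q$ spaces with the same constant.

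DEFINITION 2.3. A map between metric spaces is a *uniform embedding* if it is injective and both it and its inverse are uniformly continuous.

We shall use the following known facts.

(A) A norm is $q$-uniformly convex if and only if its modulus of convexity is at least $c\varepsilon^q$ for some $c>0$. For $1<s\le2$, the norm of $\ell_s$ is $2$-uniformly convex with constant $s-1$. See [3].

(B) A superreflexive space has an equivalent $r$-uniformly convex norm for some $r<\infty$, and it has type $s$ for some $s>1$. See [15].

(C) Let $1<p\le2$ and $\sigma<\infty$. A $p$-convex Banach lattice with a lower $\sigma$-estimate has an equivalent norm with modulus of smoothness of power type $p$. The dual of a norm with this smoothness is $p/(p-1)$-uniformly convex. See [10; 1.d.8, 1.e.2, 1.f.1, 1.f.7].

Let $\mathbb F$ be the free group on $a,b$. For $n\ge1$, let $\mathcal W_n$ be the set of words

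$$b\,w_1\cdots w_j,\qquad 0\le j<n,\quad w_i\in\{ab,\ a^2b\}.$$

We use the same letters for their images in a quotient of $\mathbb F$. The next proof is a form of the martingale argument for Markov cotype in Ball [2] and Mendel and Naor [13].

PROPOSITION 2.1. *Let $f:K\to[0,1]$ be uniformly convex with modulus $\mu$, and let $\Gamma$ be a finite quotient of $\mathbb F$. Suppose that $\Phi:\Gamma\to K$ satisfies $\|\Phi(xg)-\Phi(x)\|\le\omega$ for all $x\in\Gamma$ and $g\in\mathcal W_n$. If $n\mu(t)\ge1$, then for every positive integer $L$,*

$$\min_{x\in\Gamma}\|\Phi(xa^L)-\Phi(x)\|\le2\omega+2Lt .$$

PROOF. Put $\Phi_0=\Phi$ and

$$\Psi_j(x)=\Phi_j(xb),\qquad \Phi_{j+1}(x)=\frac{\Psi_j(xa)+\Psi_j(xa^2)}2 .$$

For $j<n$, the point $\Psi_j(x)$ is an average of points $\Phi(xg)$ with $g\in\mathcal W_n$. Hence $\|\Psi_j(x)-\Phi(x)\|\le\omega$.

The mean $\mathbb E$ over $x\in\Gamma$ is invariant under right translations, so that

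$$\mathbb E f(\Phi_j(x))-\mathbb E f(\Phi_{j+1}(x))=\mathbb E\,\Delta f(\Psi_j(x),\Psi_j(xa)).$$

The sum of these numbers over $j<n$ is at most $1$. We fix $j<n$ for which the right side is at most $1/n\le\mu(t)$.

Suppose that $y,z\in K$ and $\|y-z\|\ge t$. Shrinking the segment $[y,z]$ about its midpoint by a factor $\lambda\le1$ multiplies $\Delta f$ by at most $\lambda$, since $f$ is convex. Taking $\lambda=t/\|y-z\|$, we see that

$$\|y-z\|\le t+\frac{t\,\Delta f(y,z)}{\mu(t)}\qquad\text{for all } y,z\in K.$$

Therefore $\mathbb E\|\Psi_j(xa)-\Psi_j(x)\|\le2t$, and so $\mathbb E\|\Psi_j(xa^L)-\Psi_j(x)\|\le2Lt$. Replacing $\Psi_j$ by $\Phi$ costs at most $2\omega$. Q. E. D.

## § 3. Functions on a tree of circles.

In this section, we shall construct a bounded orbit along which $n$ alternating steps of size $1/L$ cause a displacement of only $O(n^{1/q}/L)$. The plan of defining a norm from a root and then comparing different roots is that of Pytlik and Szwarc [16]; it is also used in [6].

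We fix $q>2$ and put

$$p=\frac q{q-1},\qquad\beta=\min\{1,q-2\},\qquad\sigma=\frac q\beta .$$

In this section $C$ denotes constants depending only on $q$.

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|z|$ be the distance from $z\in\mathbb T$ to $0$. The function $k(z)=1-\frac12|\sin\pi z|^q$ is of class $C^2$ and satisfies

$$\begin{gathered}0<k(z)\le e^{-|z|^q},\qquad 1-k(z)\le C|z|^q,\qquad |k'(z)|\le C|z|^{q-1},\\ |k''(z)|\le C|z|^{q-2},\qquad |k''(z)-k''(z-s)|\le C|s|^\beta .\end{gathered}\tag{3.1}$$

Let $G=\mathbb T_1*\mathbb T_2$ be the free product of two copies of $\mathbb T$. A *circle* is a left coset of $\mathbb T_1$ or $\mathbb T_2$. If $y$ is a point of a circle $Z$, then $z\mapsto yz$ identifies $\mathbb T$ with $Z$. The resulting distance, measure and differentiation on $Z$ do not depend on $y$, and left translations preserve them.

The incidence graph of points and circles is a tree. Thus two distinct points $x_0,x_m$ are joined by a unique *chain*

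$$\gamma=(x_0,Z_1,x_1,\dots,Z_m,x_m),\qquad x_{n-1},x_n\in Z_n,\quad x_n=x_{n-1}s_n,$$

of distinct points and circles. Put $t_n=|s_n|$ and $\tau(\gamma)=\sum t_n^q$. We call $\gamma$ *short* if $\tau(\gamma)\le2$. Let $I_n$ be the set of points of $Z_n$ within distance $t_n$ of both $x_{n-1}$ and $x_n$. It contains a shortest arc between these two points, and its measure is at most $2t_n$.

Let $\Omega$ be the disjoint union of all circles, together with one extra atom $*_Z$ for each circle $Z$. Measurability and equality almost everywhere are understood on each circle separately. For a measurable function $\varphi$ on $\Omega$, define

$$m_\gamma(\varphi)=\sum_n\Big(|\varphi(*_{Z_n})|^p+t_n^{p-1}\int_{I_n}|\varphi|^p\Big),$$

$$\|\varphi\|_{\mathcal L}=\sup\Big(\sum_j m_{\gamma_j}(1_{B_j}\varphi)^{\sigma/p}\Big)^{1/\sigma}.\tag{3.2}$$

The supremum is over finite families of short chains $\gamma_j$ and pairwise disjoint measurable sets $B_j\subset\Omega$. Let $\mathcal L$ be the space on which it is finite.

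LEMMA 3.1. *The dual of every subspace of $\mathbb R\oplus\mathcal L$ has an equivalent $q$-uniformly convex norm.*

PROOF. The chain between two antipodal points of $Z$ shows that (3.2) controls both $|\varphi(*_Z)|$ and the norm of $\varphi$ in $L_p(Z)$. Moreover, (3.2) is lower semicontinuous with respect to convergence in all these seminorms. Hence $\mathcal L$ is a Banach lattice.

It has a lower $\sigma$-estimate by its definition. It is $p$-convex because $m_\gamma(\varphi)$ is linear in $|\varphi|^p$ and $\sigma/p\ge1$. The same holds for $\mathbb R\oplus\mathcal L$. Since smoothness of power type $p$ passes to subspaces, the assertion follows from (C). Q. E. D.

Consider the functions $F:G\to\mathbb R$ whose restriction to every circle is $C^1$ and has an absolutely continuous derivative, with second derivative in $L_p$. Choose a root $o\in G$. The *foot* of a circle $Z$ is its point $y$ nearest to $o$ in the tree. Put

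$$u_Z(z)=F(yz)-F(y)k(z),$$

so that $u_Z(0)=0$. Let $D_oF$ be the function on $\Omega$ equal to $u_Z'(0)$ at $*_Z$ and to $u_Z''(z)$ at $yz\in Z$. Set

$$N_o(F)=|F(o)|+\|D_oF\|_{\mathcal L}.$$

The pair $(F(o),D_oF)$ determines $F$, circle by circle.

For the next two lemmas, fix $F$ with $N_o(F)<\infty$ and a chain from $x_0=o$ to $x_m=o'$. Write $u_n=u_{Z_n}$ and

$$A_n=\Big(|u_n'(0)|^p+t_n^{p-1}\int_{I_n}|u_n''|^p\Big)^{1/p}.$$

By Hölder's inequality, $|u_n'|\le2A_n$ on a shortest arc from $0$ to $s_n$. Thus

$$|u_n'(s_n)|\le2A_n,\qquad|u_n(s_n)|\le2t_nA_n,\qquad F(x_n)=k(s_n)F(x_{n-1})+u_n(s_n).\tag{3.3}$$

Put $\tau_n=t_1^q+\dots+t_n^q$, and divide the indices into the blocks

$$J_i=\{n\mid i\le\tau_{n-1}<i+1\},\qquad 0\le i\le\tau_{m-1}.$$

Each block is a short chain. Let

$$\alpha_i=\Big(\sum_{n\in J_i}A_n^p\Big)^{1/p},\qquad h_i=\max_{n\in J_i}\max\{|F(x_{n-1})|,|F(x_n)|\}.$$

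LEMMA 3.2. $\ \sum_i(\alpha_i^\sigma+h_i^\sigma)\le C\,N_o(F)^\sigma$.

PROOF. Different blocks involve different circles, so (3.2) gives $\sum\alpha_i^\sigma\le\|D_oF\|_{\mathcal L}^\sigma$. By (3.3) and Hölder's inequality,

$$\sum_{n\in J_i}|u_n(s_n)|\le4\alpha_i.$$

We iterate the recursion in (3.3) and use $k(s_n)\le e^{-t_n^q}$. Since $j\le\tau_{n-1}\le\tau_n\le j+2$ for $n\in J_j$, we obtain

$$h_i\le e^{-i}|F(o)|+4e^2\sum_{j\le i}e^{-(i-j)}\alpha_j .$$

Convolution with a summable sequence is bounded on $\ell_\sigma$, and the lemma follows. Q. E. D.

LEMMA 3.3. $\ N_{o'}(F)\le C\,N_o(F)$.

PROOF. Lemma 3.2 bounds $|F(o')|$. It remains to estimate $\varphi=D_{o'}F-D_oF$.

A circle outside the chain has the same foot for both roots, so $\varphi$ vanishes on it and at its atom. On $Z_n$ the foot moves from $x_{n-1}$ to $x_n$. In the coordinate $z$ based at $x_{n-1}$, the function $u_n$ is therefore replaced by

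$$u_n(z)+F(x_{n-1})k(z)-F(x_n)k(z-s_n).$$

Since $k'(0)=0$, we have

$$\varphi(*_{Z_n})=u_n'(s_n)-u_n'(0)+F(x_{n-1})k'(s_n),$$

$$\varphi(x_{n-1}z)=F(x_{n-1})k''(z)-F(x_n)k''(z-s_n)\quad\text{on } Z_n.$$

Let $n\in J_i$. By (3.1) and (3.3), $|F(x_n)-F(x_{n-1})|\le Ch_it_n^q+2A_n$. Hence

$$|\varphi(*_{Z_n})|\le3A_n+Ch_it_n^{q-1},\qquad\sup_{I_n}|\varphi|\le Ch_it_n^{q-2},\qquad\sup_{Z_n}|\varphi|\le C(h_it_n^\beta+A_n).$$

Now $(q-1)p=p+(q-2)p=\beta\sigma=q$ and $\sigma\ge p$. Summing over a block, we get

$$m_{J_i}(\varphi)\le C(\alpha_i^p+h_i^p),\qquad\sum_{n\in J_i}\Big(\int_{Z_n}|\varphi|^p\Big)^{\sigma/p}\le C(\alpha_i^\sigma+h_i^\sigma).\tag{3.4}$$

Let $\gamma$ be any short chain. Two paths in a tree meet in a path. So the circles which $\gamma$ shares with the fixed chain, if any, are consecutive, say $Z_{n_1},\dots,Z_{n_2}$. For $n_1<n<n_2$, the chain $\gamma$ passes through both $x_{n-1}$ and $x_n$, and so it uses the same $t_n$ and $I_n$. It follows that $\tau_{n_2-1}-\tau_{n_1-1}\le3$, and the common circles lie in at most four blocks. Treating the two end circles separately, we have, for every measurable $B$,

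$$m_\gamma(1_B\varphi)\le4\max_i m_{J_i}(1_B\varphi)+2\max_n\int_{Z_n\cap B}|\varphi|^p .$$

Each quantity under a maximum is a measure in $B$. Raise this inequality to the power $\sigma/p\ge1$, bound the maxima by sums, and add over disjoint sets $B_j$. This gives

$$\|\varphi\|_{\mathcal L}^\sigma\le C\sum_i m_{J_i}(\varphi)^{\sigma/p}+C\sum_n\Big(\int_{Z_n}|\varphi|^p\Big)^{\sigma/p}.$$

By (3.4) and Lemma 3.2, the right side is at most $C\,N_o(F)^\sigma$. Q. E. D.

For $g\in G$, let $\tau(g)$ be the value of $\tau$ on the chain from the identity $e$ to $g$, with $\tau(e)=0$. This is the sum of $|s|^q$ over the syllables $s$ of the reduced word $g$.

PROPOSITION 3.1. *There exist a $q$-uniformly convex Banach space $E$, a uniformly bounded representation $\pi$ of $G$ on $E$, and a unit vector $\xi\in E$ such that*

i) $\|\pi(g)\xi-\xi\|\le C\,\tau(g)^{1/q}$ *whenever* $\tau(g)\le2$;

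ii) $\pi(h)\xi\ne\xi$, *where $h$ is the element $\frac12$ of $\mathbb T_1$.*

PROOF. Let $W$ be the space of functions with $N_e(F)<\infty$, normed by $N_e$, and let $E=W^*$. By Lemma 3.1, $E$ has an equivalent $q$-uniformly convex norm.

By Lemma 3.3, $N_e(F(g\,\cdot))=N_g(F)\le C\,N_e(F)$. Thus the adjoints $\pi(g)$ of the maps $F\mapsto F(g\,\cdot)$ form a uniformly bounded representation. Let $\xi$ be evaluation at $e$. Then $\pi(g)\xi$ is evaluation at $g$.

If $\tau(g)\le2$, then (3.1), (3.3) and Hölder's inequality give

$$|F(g)-F(e)|\le C\tau(g)|F(e)|+2\tau(g)^{1/q}\|D_eF\|_{\mathcal L},$$

which proves i).

Let $F_0(g)$ be the product of $k(s)$ over the syllables of $g$. Then $D_eF_0=0$, $F_0(e)=1$ and $F_0(h)=\frac12$, which proves ii). Renorming $E$ and normalizing $\xi$ affect only the constants. Q. E. D.

## § 4. Uniformly convex norms on finite groups.

Proposition 2.1 requires a finite group, and in this section we shall pass to one. Two devices are taken from Cheng and Wang [6]: local Hilbertian norms of finite range, and maxima over separated families of balls. We use them to transfer an arbitrary uniformly bounded representation, and we prove the convexity of the resulting norm by averaging over scales.

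We write $|g|$ for the word length in $\mathbb F$, $\delta_g$ for the indicator function of $\{g\}$, and $\|\cdot\|_s$ for the norm of $\ell_s$.

LEMMA 4.1. *For every finite $S\subset\mathbb F$ and every $\eta>0$, there exist a Hilbert space $H$, a representation $\rho$ of $\mathbb F$ on $H$ with $\|\rho(g)\|\le8$, and a unit vector $\zeta\in H$ such that*

i) $\|\rho(g)\zeta-\zeta\|\le\eta$ *for* $g\in S$;

ii) *the map $\delta_g\mapsto\rho(g)\zeta$ extends to a bounded operator from $\ell_2(\mathbb F)$ into $H$.*

PROOF. Pytlik and Szwarc [16] constructed representations $\pi_z$ of $\mathbb F$ on complex $\ell_2(\mathbb F)$, holomorphic in $|z|<1$, such that

$$\|\pi_z(g)\|\le\frac{2|1-z^2|}{1-|z|},\qquad\pi_z(g)\delta_e=z^{|g|}\delta_e+\sqrt{1-z^2}\sum_{0\le j<|g|}z^j\delta_{g(j)}.\tag{4.1}$$

Here $g(j)$ is obtained by deleting the last $j$ letters of $g$.

The convex open set $U=\{z\mid|1-z|<2(1-|z|)\}$ contains $[0,1)$, and $\|\pi_z(g)\|\le8$ on $U$. For each $g$, $\pi_z(g)\delta_e\to\delta_e$ as $z\to1$. We can therefore choose a probability measure $\nu$ on $U$, with a positive continuous density, such that

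$$\int\|\pi_z(g)\delta_e-\delta_e\|^2\,d\nu(z)\le\frac{\eta^2}4\qquad\text{for } g\in S.$$

Let $\mathcal A$ be the Hilbert space of holomorphic functions $U\to\ell_2(\mathbb F)$ which are square integrable for $\nu$. The group acts on $\mathcal A$ pointwise by $\pi_z$, with bound $8$.

Let $\mathcal A_n$ consist of the functions vanishing to order at least $n$ at $0$. These subspaces are closed and invariant, and they decrease to $\{0\}$. Hence for some $n$ the constant function $\delta_e$ has distance at least $\frac12$ from $\mathcal A_n$. Let $H=\mathcal A/\mathcal A_n$, regarded as a real space, with the induced representation $\rho$. Let $\zeta$ be the normalized class of $\delta_e$. Then i) holds.

By (4.1), $\rho(g)\zeta$ has a representative of norm at most $4n$ whose values involve only those $\delta_h$ with $|g^{-1}h|<n$. The Gram matrix of these representatives has bounded entries, and a bounded number of nonzero entries in each row. This proves ii). Q. E. D.

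For the rest of this section we make the following assumption.

ASSUMPTION A. $E$ is a $q$-uniformly convex Banach space, where $q>2$. The representation $\pi$ of $\mathbb F$ on $E$ satisfies $\|\pi(g)\|\le M$, and $\xi\in E$ is a unit vector. A finite set $S\subset\mathbb F$ and a number $0<\eta<1$ are given.

We put $\ell(g)=\|\pi(g)\xi-\xi\|$. The constants $\kappa$, $\kappa'$, $s$, $s_0$, $C_0$, $C$ below depend only on $E$, $q$ and $M$. The constant $B$ may depend on all the data.

LEMMA 4.2. *Under Assumption* A, *there is a left-invariant seminorm $[\,\cdot\,]$ on the finitely supported functions on $\mathbb F$, $q$-uniformly convex with constant $\kappa$, such that for some $1<s\le2$,*

$$[u]\le B\|u\|_s,\qquad[\delta_e]\le C,\qquad\ell(g)-\eta\le[\delta_g-\delta_e]\le C(\ell(g)+\eta)\quad(g\in S).$$

PROOF. Take $H,\rho,\zeta$ from Lemma 4.1, with $\eta/M$ in place of $\eta$. Realize $H$ as a Hilbert space of centered Gaussian variables, and give $H\otimes E$ the norm of $L_q(E)$, scaled so that $\|h\otimes x\|=\|h\|\,\|x\|$. This norm is $q$-uniformly convex with the same constant as $E$.

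For an operator $A$ between Hilbert spaces we have $\|A\otimes I\|\le\|A\|$. Indeed, if $\|A\|\le1$, the original Gaussian vector is distributed as its image plus an independent centered Gaussian vector. It follows that $\Pi(g)=\rho(g)\otimes\pi(g)$ has norm at most $8M$.

Put

$$Tu=\sum_g u(g)\,\rho(g)\zeta\otimes\pi(g)\xi,\qquad[u]=\sup_g\|\Pi(g)Tu\|.$$

This is the invariant renorming used in [1]. It is left-invariant, and

$$\|\Pi(g)Tu\|\le[u]\le8M\|\Pi(g)Tu\|\qquad\text{for every } g.$$

Apply (2.1) to $\Pi(g)Tu$ and $\Pi(g)Tv$, and take the supremum over $g$. This shows that $[\,\cdot\,]$ is $q$-uniformly convex, with the constant of $E$ divided by $(8M)^q$.

By Lemma 4.1 ii), $\|Tu\|$ is at most a constant times the $L_q(E)$ norm of $\sum\gamma_g u(g)\pi(g)\xi$, where the $\gamma_g$ are independent standard Gaussian variables. By (B), $E$ has type $s>1$, and hence $[u]\le B\|u\|_s$.

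Finally, $\|T\delta_e\|=1$ and

$$T(\delta_g-\delta_e)=\zeta\otimes(\pi(g)\xi-\xi)+(\rho(g)\zeta-\zeta)\otimes\pi(g)\xi.$$

The last term has norm at most $\eta$ for $g\in S$. Q. E. D.

Let $0<\theta<\frac13$, let $m$ be a positive integer, and put $R_j=\theta^{-2j}$ for $1\le j\le m$. Since $\mathbb F$ is residually finite, it has a finite quotient $\Gamma$ whose kernel contains no nontrivial element of length at most $4R_m$. Let $d$ be the left-invariant word metric on $\Gamma$.

A function $u$ on $\Gamma$ supported in the ball of center $x$ and radius $R_m$ lifts to the function $g\mapsto u(xg)$ on $\{|g|\le R_m\}$, extended by zero. Two choices of $x$ give left translates of the same function, because two words of length at most $2R_m$ with the same image in $\Gamma$ are equal. Thus $[u]$ is well defined.

For $R\in\{R_1,\dots,R_m\}$ and $u\in\mathbb R^\Gamma$, define

$$\chi_{x,R}(y)=\Big(1-\frac{d(x,y)}R\Big)_+,\qquad P_R(u)=\max_A\Big(\sum_{x\in A}[\chi_{x,R}\,u]^q\Big)^{1/q}.$$

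Here $A$ runs over the subsets of $\Gamma$ whose distinct points are more than $3R$ apart. Put

$$P(u)=\Big(\frac1m\sum_{j=1}^mP_{R_j}(u)^q\Big)^{1/q}.$$

These are seminorms. They are all bounded by $B\|u\|_s$, since the functions $\chi_{x,R}$, $x\in A$, have disjoint supports and $s\le q$.

We call $R$ *good* for a set $\Lambda\subset\Gamma$ if no distance between points of $\Lambda$ lies in $(\theta R,R/\theta]$. These intervals are disjoint for different $R_j$, so at most $|\Lambda|^2$ of the $R_j$ fail to be good. If $R$ is good, the relation $d\le\theta R$ divides $\Lambda$ into equivalence classes $\Lambda_i$. Then

$$Q(u)=\Big(\sum_i[1_{\Lambda_i}u]^q\Big)^{1/q}$$

is a $q$-uniformly convex seminorm with constant $\kappa$, and $Q(u)\le B\|u\|_s$.

LEMMA 4.3. *If $R$ is good for $\Lambda$, then*

$$|P_R(u)-Q(u)|\le\theta B\|u\|_s+B\|1_{\Gamma\setminus\Lambda}u\|_s .$$

PROOF. By the triangle inequality for $P_R$, it suffices to treat $u$ supported on $\Lambda$.

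A ball of radius $R$ meets at most one class. Two such balls with centers more than $3R$ apart cannot meet the same class. If the ball about $x$ meets $\Lambda_i$, then $\chi_{x,R}$ differs on $\Lambda_i$ by at most $\theta$ from a constant in $[0,1]$. Hence

$$[\chi_{x,R}u]\le[1_{\Lambda_i}u]+\theta B\|1_{\Lambda_i}u\|_s,$$

and Minkowski's inequality gives the upper bound for $P_R(u)$.

For the lower bound, let $A$ contain one point of each class. The constants above may then be taken equal to $1$, and $[\chi_{x,R}u]\ge[1_{\Lambda_i}u]-\theta B\|1_{\Lambda_i}u\|_s$. Q. E. D.

Fix $s_0\in(1,s)$ and put $C_0=(s_0-1)^{-1/2}$. For a seminorm $N$, write

$$\Delta_N(u,v)=\frac{N(u+v)^q+N(u-v)^q}2-N(u)^q\ \ge0 .$$

LEMMA 4.4. *Let $\varepsilon>0$. If $\theta$ is small enough and $m$ is large enough, independently of $\Gamma$, then*

$$\Delta_P(u,v)\ge\kappa P(v)^q-\varepsilon\qquad\textit{whenever } \|u\|_{s_0},\|v\|_{s_0}\le C_0 .$$

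PROOF. For $\lambda>0$, let $\Lambda$ be the set on which $\max\{|u|,|v|\}\ge\lambda$. Then $|\Lambda|\le2(C_0/\lambda)^{s_0}$. The restrictions of $u$ and $v$ to $\Gamma\setminus\Lambda$ have $\ell_s$ norm at most $\lambda^{1-s_0/s}C_0^{s_0/s}$.

Let $R$ be good for $\Lambda$. On the four vectors $u$, $v$, $u+v$, $u-v$, both $P_R$ and $Q$ are bounded by $2BC_0$. By Lemma 4.3, they differ there by at most

$$2B\big(\theta C_0+\lambda^{1-s_0/s}C_0^{s_0/s}\big).$$

Since $Q$ satisfies (2.1), sufficiently small $\lambda$ and $\theta$ give

$$\Delta_{P_R}(u,v)\ge\kappa P_R(v)^q-\frac\varepsilon2 .$$

For every other $R$ we have $\Delta_{P_R}(u,v)\ge0\ge\kappa P_R(v)^q-\kappa(BC_0)^q$. Averaging over the $R_j$ proves the lemma as soon as $4\kappa(BC_0)^q(C_0/\lambda)^{2s_0}/m\le\varepsilon/2$. Q. E. D.

PROPOSITION 4.1. *Under Assumption* A, *there exist a finite quotient $\Gamma$ of $\mathbb F$ and a norm on $\mathbb R^\Gamma$, $q$-uniformly convex with constant $\kappa'$, such that $\|\delta_x\|$ is independent of $x$ and at most $C$, and*

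$$\ell(g)-2\eta\le\|\delta_{xg}-\delta_x\|\le C(\ell(g)+\eta)\qquad\textit{for all } x\in\Gamma,\ g\in S.\tag{4.2}$$

*The constants $\kappa'$ and $C$ depend only on $E$, $q$ and $M$.*

PROOF. Choose $\varepsilon>0$ with

$$(2\varepsilon/\kappa)^{1-2/q}B^2\le\eta^q,\tag{4.3}$$

which is possible because $q>2$. Take $\theta$ and $m$ as in Lemma 4.4, with also $2\theta B\le\eta$ and $|g|\le1/\theta$ for all $g\in S$. Then choose $\Gamma$ as above, and define

$$\|u\|^q=P(u)^q+\eta^q\|u\|_{s_0}^q .$$

We have $P(\delta_x)=[\delta_e]$ for all $x$. For $g\in S$, every $R_j$ is good for $\{x,xg\}$, with a single class. By Lemma 4.3, $P(\delta_{xg}-\delta_x)$ is within $\eta$ of $[\delta_g-\delta_e]$. Lemma 4.2 now gives (4.2).

It remains to verify (2.1). By homogeneity we may assume that

$$\|u\|_{s_0}^2+(s_0-1)\|v\|_{s_0}^2=1,$$

so that both norms are at most $C_0$. Write $\Delta_0$ for $\Delta_N(u,v)$ with $N=\|\cdot\|_{s_0}$. By (A), the mean of $\|u\pm v\|_{s_0}^2$ is at least $1$, and hence so is the mean of $\|u\pm v\|_{s_0}^q$. Therefore $\Delta_0\ge1-\|u\|_{s_0}^2$, which gives

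$$\|v\|_{s_0}^2\le C_0^2\Delta_0,\qquad\|v\|_{s_0}^q\le C_0^q\Delta_0 .$$

*Case 1.* If $\kappa P(v)^q\ge2\varepsilon$, then Lemma 4.4 gives $P(v)^q\le(2/\kappa)\Delta_P(u,v)$.

*Case 2.* If $\kappa P(v)^q<2\varepsilon$, then (4.3) gives

$$P(v)^q=P(v)^{q-2}P(v)^2\le(2\varepsilon/\kappa)^{1-2/q}B^2\|v\|_{s_0}^2\le C_0^2\eta^q\Delta_0 .$$

In both cases,

$$\|v\|^q\le\Big(\frac2\kappa+C_0^2+C_0^q\Big)\big(\Delta_P(u,v)+\eta^q\Delta_0\big).$$

This is (2.1) for the new norm, with a constant which does not involve $B$, $S$ or $\eta$. Q. E. D.

## § 5. Spheres whose modulus cannot be improved.

In this section, we shall combine the preceding propositions.

THEOREM 5.1. *For every $q>2$ there is a separable infinite-dimensional $q$-uniformly convex Banach space $X_q$ with the following property. Let $K$ be a convex subset of a normed space, carrying a bounded uniformly convex function with modulus $\mu$. If the unit sphere of $X_q$ embeds uniformly into $K$, then*

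$$\mu(t)=O(t^q)\qquad\textit{as } t\to0 .$$

PROOF. Take $E,\pi,\xi$ from Proposition 3.1, and put $c_0=\|\pi(h)\xi-\xi\|>0$. Below, $c$ and $C$ denote positive constants depending only on $q$.

For an integer $L\ge L_0\equiv\lceil\max\{2,4/c_0\}\rceil$, map $\mathbb F$ into $G$ by sending $a$ to $\frac1{2L}\in\mathbb T_1$ and $b$ to $\frac1{2L}\in\mathbb T_2$. Composing with $\pi$, we obtain representations of $\mathbb F$ on $E$ with a bound $M$ independent of $L$.

The element $a^L$ is sent to $h$, so $\ell(a^L)=c_0$. A word $g\in\mathcal W_n$ is sent to a reduced word with fewer than $2n$ syllables, each of size at most $1/L$. If $n\le L^q$, Proposition 3.1 gives $\ell(g)\le Cn^{1/q}/L$.

Apply Proposition 4.1 with $S=\mathcal W_{\lfloor L^q\rfloor}\cup\{a^L\}$ and $\eta=1/L$. We obtain a finite group $\Gamma_L$ and a normed space $Y_L=\mathbb R^{\Gamma_L}$, which is $q$-uniformly convex with a constant independent of $L$. By (4.2), $\|\delta_{xa^L}-\delta_x\|\ge c_0/2$, so the common value of $\|\delta_x\|$ lies between $c_0/4$ and $C$. The unit vectors $y_L(x)=\delta_x/\|\delta_x\|$ therefore satisfy

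$$\|y_L(xa^L)-y_L(x)\|\ge c,\tag{5.1}$$

$$\|y_L(xg)-y_L(x)\|\le\frac{Cn^{1/q}}L\qquad(g\in\mathcal W_n,\ 1\le n\le L^q).\tag{5.2}$$

Let $X_q$ be the $\ell_q$-sum of the spaces $Y_L$, $L\ge L_0$. It is separable and $q$-uniformly convex.

Let $U$ be a uniform embedding of its sphere into $K$. After an affine change of the function, we may suppose that its values lie in $[0,1]$. There is $\varrho>0$ such that points at distance at least $c$ have images at distance at least $\varrho$. There is also $\alpha\in(0,1)$ such that points at distance at most $C\alpha^{1/q}$ have images at distance at most $\varrho/4$.

For small $t>0$, put

$$L=\lfloor\varrho/(5t)\rfloor,\qquad n=\lfloor\alpha L^q\rfloor,\qquad\Phi=U\circ y_L.$$

By (5.2), $\Phi$ satisfies the hypothesis of Proposition 2.1 with $\omega=\varrho/4$. If $n\mu(t)\ge1$, that proposition and (5.1) would give

$$\varrho\le\frac\varrho2+2Lt\le\frac{9\varrho}{10},$$

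which is impossible. Hence $\mu(t)<1/n=O(t^q)$. Q. E. D.

The exponent is attained by the function $\|x\|^q$ on the unit ball of $X_q$.

COROLLARY 5.1. *Let $q>2$ and $r\ge2$. The unit sphere of $X_q$ embeds uniformly into some $r$-uniformly convex Banach space if and only if $r\ge q$. In particular, the unit spheres of the spaces $X_q$, $q>2$, are pairwise not uniformly homeomorphic, and neither are their unit balls.*

PROOF. For $r\ge q$, the space $X_q$ itself is $r$-uniformly convex.

Conversely, suppose that the sphere embeds uniformly into an $r$-uniformly convex space. Any two points of the sphere are joined within it by a path of length at most $4$, so the image lies in a ball. On this ball, $\|y\|^r$ is bounded and uniformly convex with modulus $ct^r$. Theorem 5.1 gives $r\ge q$.

For $2<r<q$, a uniform homeomorphism between the spheres, or between the balls, of $X_q$ and $X_r$ would embed the sphere of $X_q$ uniformly into $X_r$. Q. E. D.

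COROLLARY 5.2. *No superreflexive space contains uniformly the unit spheres of all the spaces $X_n$, $n=3,4,\dots$. There is a bounded closed convex set in a separable Banach space which carries a bounded continuous uniformly convex function, but which embeds uniformly into no superreflexive space.*

PROOF. The first assertion follows from (B) and Corollary 5.1.

For the second, work in the $\ell_2$-sum of the $X_n$ and put

$$K=\{(x_n)\mid\|x_n\|\le2^{-n}\text{ for all } n\},\qquad f(x)=\sum_n\|x_n\|^n .$$

For each $t>0$ there is $N$ such that any $x,y\in K$ with $\|x-y\|\ge t$ satisfy $\|x_n-y_n\|\ge t/(2N)$ for some $n\le N$. Hence $f$ is uniformly convex. The set $K$ contains a multiple of the sphere of every $X_n$, so the first assertion applies. Q. E. D.

REMARK. The bounded closed convex sets carrying a bounded uniformly convex function are the super weakly compact ones [8, Proposition 2.1]. Raja [17, Example 3.11] found such a set with no linear embedding into a superreflexive space. Corollary 5.2 excludes nonlinear uniform embeddings as well.

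## § 6. An application to the convergence of minimizing sequences.

In this section, we shall show that minimization over the sphere of $X_q$ or its ball cannot be given a better rate of convergence by changing both the variables and the cost function.

Let $f$ be a real-valued convex function on a Banach space $Y$. We call $f$ *admissible* if it is bounded above on bounded sets and its level sets are bounded. This is the setting of Assumptions 1 and 2 of [18]. Such a function is Lipschitz on bounded sets.

DEFINITION 6.1. Let $d>\inf f$ and $r>0$. We say that $f$ has *rate $1/r$ at the level $d$* if there is a constant $C$ such that

$$\operatorname{diam}\{x\in H\mid f(x)\le d+\eta\}\le C\eta^{1/r}\qquad(0<\eta\le1)$$

for every closed convex set $H$ with $\inf_Hf=d$.

This is a quantitative form of the estimate in [18, Proposition 3.2]. It implies that each minimizing sequence in such a set $H$ converges to the minimal point $\bar x$, with $\|x_n-\bar x\|\le C(f(x_n)-d)^{1/r}$ for large $n$.

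THEOREM 6.1. *Let $q>2$.*

i) *The function $\|x\|^q$ on $X_q$ is admissible and has rate $1/q$ at every level $d>0$.*

ii) *Let $Y$ be a Banach space into which the unit sphere of $X_q$ embeds uniformly. If an admissible function $f$ on $Y$ has rate $1/r$ at some level $d>\inf f$, then $r\ge q$.*

PROOF. i) If $x,y\in H$ and $\|x\|^q,\|y\|^q\le d+\eta$, then (2.1) gives $\kappa\|(x-y)/2\|^q\le\eta$.

ii) After a translation we may suppose that $f(0)<d$. As in [18], let $p$ be the Minkowski functional of $\{f\le d\}$. It is comparable with the norm. Moreover, $p(x)<1$ if and only if $f(x)<d$, and $p(x)=1$ if and only if $f(x)=d$.

Let $p(x),p(y)\le1$ and $p((x+y)/2)=1-\eta$, with $0\le\eta\le\frac14$. Choose a linear functional $\varphi\le p$ with $\varphi((x+y)/2)=1-\eta$, and put $H=\{\varphi\ge1\}$. Then $p\ge1$ on $H$, with equality at $(x+y)/(2(1-\eta))$. Thus $\inf_Hf=d$.

Since $\varphi(x),\varphi(y)\ge1-2\eta$, both $x/(1-2\eta)$ and $y/(1-2\eta)$ belong to $H$. By the Lipschitz property, $f\le d+C'\eta$ at these two points. Definition 6.1 therefore gives

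$$\|x-y\|\le C''\eta^{1/r}$$

for all sufficiently small $\eta$. After enlarging $C''$, this holds for all $0\le\eta\le1$, because the level set is bounded.

It follows that the equivalent norm $\max\{p(x),p(-x)\}$ has modulus of convexity at least $c\varepsilon^{r}$. By (A), it is $\max\{r,2\}$-uniformly convex, and Corollary 5.1 gives $r\ge q$. Q. E. D.
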